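\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[algo2e,ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\seg}[1]{\overline{#1}}
\newcommand{\Ln}{\mathbb{L}^n}
\newcommand{\Bn}{\mathbb{B}^n}
\newcommand{\err}{\operatorname{err}}
\newcommand{\done}{\hfill$\blacksquare$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{Globally Optimal and Radius-Free Classification in Poincar\'e Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hyperbolic spaces represent hierarchical data well because their volume grows exponentially. Linear classification in these spaces, however, has faced two persistent difficulties. The support vector machine (SVM) is a nonconvex program that has been treated by local search, heuristics and relaxations, and dimension-free accuracy guarantees deteriorate exponentially with the radius of the data. We address both. First, the hyperbolic SVM is exactly solvable in polynomial time. The hard-margin problem has a single stationary point, is equivalent to one convex program, and can be solved in expected time nearly linear in the number $N$ of points. The hinge-loss problem, whenever it has a minimizer, is solved by $N$ convex quadratic programs. In contrast, the original inverse hyperbolic sine loss is NP-hard to approximate within any constant. Second, if the convex hulls of the two classes are $2\rho$ apart, then $\Theta((1+\rho^{-2}+\log(1/\beta))/\epsilon)$ samples are necessary and sufficient for error $\epsilon$ with confidence $1-\beta$, with no restriction on either the dimension or the radius. A parameter-free algorithm attains this rate in time linear in $N$, in every space of curvature at most $-1$. No such guarantee is possible in Euclidean space, and the maximum-margin hyperplane does not satisfy it. We also give a radius-free guarantee for overlapping classes.
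\end{abstract}

\section{Introduction}
Trees embed in the Poincar\'e disk with arbitrarily small distortion~\cite{sarkar}, and hyperbolic embeddings have become a standard representation for hierarchical data~\cite{nickel,ganea}. The most basic use of such a representation is to separate two classes by a hyperplane. In Euclidean space this task is well understood: the SVM is a convex program~\cite{cortes}, and data of radius $r$ and margin $\varepsilon$ have statistical complexity $r^2/\varepsilon^2$ in any dimension.

Neither fact has had a satisfactory hyperbolic counterpart. The hyperbolic SVM of Cho et al.~\cite{cho} minimizes an indefinite quadratic form. Chien, Pan, Tabaghi and Milenkovic~\cite{chien} recovered convexity by fixing a reference point on the hyperplane and working in its tangent space. That point is chosen by a heuristic, and the result need not maximize the margin. Their perceptron analysis gives the complexity $\sinh^2 r/\sinh^2\varepsilon$, where $r$ bounds the distance from the reference point to the data. For an embedded hierarchy this quantity is exponential in the depth. Two questions therefore remain. Can the best hyperplane, reference point included, be computed efficiently? And can one learn in hyperbolic space at a cost that depends on neither the dimension nor the radius?

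We answer both questions positively.

\emph{Global optimality.} The hard-margin hyperbolic SVM has exactly one Karush--Kuhn--Tucker (KKT) point. It can be rewritten as a convex program and solved exactly in polynomial time (Theorem~\ref{thm:hard}). The soft-margin SVM with hinge loss has at most $N$ local minimizers, and $N$ convex quadratic programs produce a list that contains them all (Theorem~\ref{thm:soft}). The soft-margin problem with the loss of~\cite{cho} is NP-hard to approximate (Theorem~\ref{thm:np}).

\emph{Radius-free learning.} Suppose that the convex hulls of the classes are $2\rho$ apart and that the data have diameter at most $D$. The Euclidean complexity $D^2/\rho^2$ is then replaced, up to lower-order terms, by
\begin{equation*}
 \frac{\tanh^2 D}{\sinh^2\rho}\;\le\;\frac{1}{\rho^2}.
\end{equation*}
The bound remains finite for $D=\infty$. It holds in every CAT$(-1)$ space and is attained by a simple perceptron-type method (Theorem~\ref{thm:main}). The resulting radius-free sample complexity is optimal (Theorem~\ref{thm:lower}). For overlapping classes, Euclidean SVMs at polynomially many reference points compete with all reference points at once, again with a radius-free error bound (Theorem~\ref{thm:noise}).

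Each answer rests on one geometric fact. For the first, a linear functional that changes sign on the hyperboloid has positive Minkowski square. Hence the directions in which the SVM objective is concave are infeasible at a stationary point. For the second, an entire halfspace is seen within an acute angle from any point outside it. Hence moving toward a misclassified point makes definite progress, however distant that point is.

Section~\ref{sec:related} compares these results with earlier work. Section~\ref{sec:main} reviews the geometry and presents the algorithms and their analysis. Section~\ref{sec:examples} applies them to embedded trees and shows that maximizing the margin can be statistically the wrong goal. Three proofs are deferred to the Appendix.

\section{Relevance and Related Work}\label{sec:related}
A small example explains why the second question concerns convex hulls. Place $m$ points at distance $r$ from the origin in orthogonal directions. Every labeling is realized by a hyperplane through the origin with margin $\sinh^{-1}(\sinh r/\sqrt m)$. Thus a constant margin allows about $e^{2r}$ points to be labeled arbitrarily, and no learner can avoid the radius under a margin assumption alone. For a balanced labeling, however, the two convex hulls are only $O(1/\sqrt m)$ apart. In Euclidean space the best margin is exactly half the distance between the hulls~\cite{bennett}. In hyperbolic space the two notions differ, and only the second gives a radius-free theory.

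The hyperbolic SVM was introduced in~\cite{cho} and solved there by projected gradient descent. Weber et al.~\cite{weber} approached large margins through adversarial training. The tangent space method of~\cite{chien,pan} selects its reference point from the convex hulls of the classes, which suggested our use of them. Mishne et al.~\cite{mishne} removed the nonconvex constraint by a reparametrization, but the objective stays nonconvex. Fan et al.~\cite{fan} replaced hyperplanes by horospheres. Yang et al.~\cite{yang} applied semidefinite and moment relaxations to the hinge-loss problem and reported nonzero optimality gaps. To our knowledge, no exact polynomial-time algorithm was known for either the hard-margin or the hinge-loss problem. None follows from the signature of the objective alone, since quadratic programming with one negative eigenvalue is NP-hard~\cite{pardalos}.

The closest algorithmic results concern Hilbert geometries of polytopes. There the SVM is an LP-type problem~\cite{acharya1}, and it can be approximated in polynomial time by bisecting on the margin and separating metric balls~\cite{acharya2}. The bisection idea could also be used to approximate the hyperbolic hard-margin problem. Our approach is different, gives the exact solution, and covers the hinge loss. It uses the classical fact that negative eigenvalues force active constraints at a local minimizer~\cite{hager}.

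On the statistical side, generalization bounds for hyperbolic ordinal embedding are exponential in the radius~\cite{suzuki}, and a rate linear in the depth is known for a refinement task on trees~\cite{rawal}. Margin classes defined by distance functions in general metric spaces can be unlearnable below a constant threshold~\cite{ashlagi}. Our update is the geodesic version of the Euclidean algorithms of Gilbert and Kozinec~\cite{gilbert,franc}. We pass from update counts to error bounds by the stable compression argument of Bousquet et al.~\cite{bousquet}; see also~\cite{hanneke}. The new ingredients are a progress estimate and an initialization that are both independent of the radius. They also yield a dimension-free Radon theorem without the diameter factor of the Euclidean one~\cite{adiprasito}. A different hyperbolic variant, concerning intersections of balls, appears in~\cite{baraban}.

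\section{Classification in Hyperbolic Spaces}\label{sec:main}
We first collect standard facts, for which we refer to~\cite{ratcliffe,bridson}. Logarithms are natural and $t_+=\max(t,0)$.

\textbf{The Poincar\'e ball and its coordinates.} For $x=(x_0,\bar x)$ and $w=(w_0,\bar w)$ in $\mathbb{R}^{1+n}$, let $[w,x]=-w_0x_0+\ip{\bar w}{\bar x}$. The map
\begin{equation}\label{eq:iso}
 z\mapsto \frac{(1+\|z\|^2,\;2z)}{1-\|z\|^2}
\end{equation}
is an isometry from the Poincar\'e ball $\Bn$ onto $\Ln=\{x:[x,x]=-1,\ x_0>0\}$, where $\cosh d(x,x')=-[x,x']$. It preserves rationality, and we identify the two models. The geodesic segment $\seg{xx'}$ consists of the normalized nonnegative combinations of $x$ and $x'$. A set is convex if it contains the segment between any two of its points.

The tangent space at $p$ is $T_p=\{w:[w,p]=0\}$, on which $[\cdot,\cdot]$ is a Euclidean inner product. The Klein chart
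\begin{equation}
 \kappa_p(x)=\frac{x}{\cosh d(p,x)}-p
\end{equation}
has the direction of the logarithmic map at $p$ and length $\tanh d(p,x)$. It is a $1$-Lipschitz bijection onto the open unit ball of $T_p$, and it sends geodesic segments to straight segments. For a unit vector $v\in T_p$ and $t<t'$, the halfspaces
\begin{equation}\label{eq:slab}
 \{[v,\kappa_p(x)]\le\tanh t\},\quad\{[v,\kappa_p(x)]\ge\tanh t'\}
\end{equation}
are at distance $t'-t$. Their boundaries are perpendicular to the geodesic through $p$ with direction $v$.

\textbf{Hyperplanes.} The Poincar\'e hyperplanes are the sets $H_w=\{x:[w,x]=0\}$ with $[w,w]>0$, and
\begin{equation}\label{eq:dist}
 \sinh d(x,H_w)=|[w,x]|/\sqrt{[w,w]}.
\end{equation}
Our SVM results rest on the following observation.

\begin{lemma}\label{lem:sign}
Let $x,x'\in\Ln$. There is $c>0$ such that every $\xi$ with $[\xi,x]\ge0\ge[\xi,x']$ satisfies $[\xi,\xi]\ge c\|\xi\|^2$.
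\end{lemma}
\textbf{Proof.} Some $p\in\seg{xx'}$ has $[\xi,p]=0$. Then $\xi_0^2\le\|\bar\xi\|^2(1-p_0^{-2})$, so $[\xi,\xi]\ge\|\bar\xi\|^2/p_0^2\ge\|\xi\|^2/(2p_0^2)$. Finally, $p_0$ is bounded on the segment. \done

\textbf{Spaces of curvature at most $-1$.} A geodesic metric space is CAT$(-1)$ if distances between points of a geodesic triangle never exceed the corresponding distances in the \emph{comparison triangle}, the triangle in $\mathbb{B}^2$ with the same side lengths. Examples are $\Bn$, its infinite-dimensional version, metric trees, and all complete simply connected manifolds of sectional curvature at most $-1$. In such a space, geodesics are unique, and so is the nearest point of a segment to a given point. Balls are convex, so taking the convex hull does not increase the diameter. Triangles are \emph{slim}: each side lies within distance $\log(1+\sqrt2)<1$ of the union of the other two. We take our spaces to be separable and our distributions to be Borel.

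The data are $(x_i,y_i)$, $i\in[N]$, with $y_i\in\{\pm1\}$. When they are drawn independently from a distribution, $\err(h)$ denotes the probability that $h(x)\neq y$ for a fresh example.

\subsection{A radius-free perceptron}
Throughout this subsection the points lie in an arbitrary CAT$(-1)$ space.

\begin{assumption}\label{asp}
The positive and negative points lie in convex sets $K_+$ and $K_-$ with $d(K_+,K_-)\ge2\rho>0$. All points lie in a set of diameter at most $D\in(0,\infty]$.
\end{assumption}
For a distribution, we require this almost surely with fixed sets. The second condition is vacuous when $D=\infty$, in which case $\tanh D=1$.

Algorithm~\ref{alg} keeps one prototype in each convex hull and predicts the label of the nearer one. It needs no reference point, no step size, and no knowledge of $\rho$ or $D$. Ties between data points are broken in favor of the smallest index.

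\begin{algorithm2e}[t]
\caption{Two-prototype perceptron}\label{alg}
\DontPrintSemicolon
\SetKwInput{Input}{Input}
\SetKwInput{Output}{Output}
\Input{Points $x_i$ with labels $y_i$. If only one label occurs, return the constant classifier.}
Let $p^\circ$ and $q^\circ$ be the first positive and the first negative point.\;
$p\leftarrow$ the point of $\bigcup_{y_i=1}\seg{p^\circ x_i}$ nearest to $q^\circ$.\;
$q\leftarrow$ the point of $\bigcup_{y_i=-1}\seg{q^\circ x_i}$ nearest to $p$.\;
\While{some $i$ has $y_i(d(x_i,q)-d(x_i,p))\le0$}{
 Take the smallest such $i$.\;
 \eIf{$y_i=1$}{$p\leftarrow$ the point of $\seg{px_i}$ nearest to $q$.\;}{$q\leftarrow$ the point of $\seg{qx_i}$ nearest to $p$.\;}
}
\Output{$h(x)=1$ if $d(x,p)<d(x,q)$, and $h(x)=-1$ otherwise.}
\end{algorithm2e}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asp}, put
\begin{equation}\label{eq:k}
 k=4+\left\lfloor\tanh^2\!D\left(\frac1{\sinh^2\rho}+2\log\coth\rho+5\right)\right\rfloor,
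\end{equation}
so that $k\le 9+2/\sinh^2\rho$ for every $D$.

(a) Algorithm~\ref{alg} classifies all $N$ points correctly after at most $k-4$ updates. It uses $O(kN)$ distance evaluations and projections onto segments.

(b) For an independent sample, with probability at least $1-\beta$,
\begin{equation}\label{eq:pac}
 \err(h)\le\frac{6k+4\log(1/\beta)}{N}.
\end{equation}
\end{theorem}

In $\Bn$ the decision boundary is the hyperplane $H_{p-q}$. A projection onto $\seg{px}$ is either an endpoint or the normalized Minkowski projection onto the span of $p$ and $x$. The algorithm therefore takes $O(kNn)$ arithmetic operations and square roots.

The proof needs two lemmas. The first measures the progress of an update. Write $\lambda=1/\sinh^2D$, with $\lambda=0$ for $D=\infty$.

\begin{lemma}\label{lem:step}
Let $0<\delta=d(p,q)\le D$ and $d(x,q)\le d(x,p)\le D$. Put $s=\sinh^2(\delta/2)$ and $\delta'=d(q,\seg{px})$. Then
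\begin{equation}\label{eq:step}
 \sinh^2\delta'\le4s(1-\lambda s).
\end{equation}
In particular, $\delta'\le\delta/2+\log2$.
\end{lemma}
\textbf{Proof.} Passing to the comparison triangle can only increase $\delta'$, so we work in $\mathbb{B}^2$. Since $\delta\le D$, we have $\lambda s\le1/4$, and we may assume $x\ne q$. Let $r=d(p,x)>0$ and let $\theta$ be the angle at $p$. By the law of cosines,
\[
 \cosh r\ge\cosh d(x,q)=\cosh r\cosh\delta-\sinh r\sinh\delta\cos\theta .
\]
Hence $\cos\theta\ge\tanh(\delta/2)/\tanh r>0$, and so $\cos^2\theta\ge(1+\lambda)s/(1+s)$.

If the angle at $x$ is at most $\pi/2$, the perpendicular from $q$ lands on $\seg{px}$. Since $\sinh^2\delta=4s(1+s)$, we get
\[
 \sinh^2\delta'=\sinh^2\delta\,\sin^2\theta\le4s(1-\lambda s).
\]
Otherwise $\cosh\delta\ge\cosh r\cosh d(x,q)\ge\cosh^2\delta'$. Then $\sinh^2\delta'\le\cosh\delta-1=2s$, which again gives~\eqref{eq:step}. The last claim follows from $2\sinh t\le\sinh(t+\log2)$. \done

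The second lemma shows that lines 1--3 either solve the problem or bring the prototypes within an absolute distance of each other. It is proved in the Appendix.

\begin{lemma}\label{lem:init}
If the loop of Algorithm~\ref{alg} is entered, then $d(p,q)\le2+2\log8$ after line 3.
\end{lemma}

\textbf{Proof of Theorem~\ref{thm:main}.} (a) The prototypes stay in the convex hulls of their classes, so $2\rho\le d(p,q)\le D$ throughout. Define
\[
 u=1/\sinh^2(d(p,q)/2),\qquad \Phi(u)=u+\log u.
\]
Let $u=1/s$ and $u'=1/s'$ be the values before and after an update. Lemma~\ref{lem:step} applies, with $p$ and $q$ exchanged if the point is negative. It gives $s'(1+s')\le s(1-\lambda s)$. Taking reciprocals,
\[
 u'-\frac{u'}{1+u'}\ge\frac{u}{1-\lambda s}\ge u+\lambda .
\]
Thus $u'-u\ge(1+\lambda)u'/(1+u')$. By concavity of $\Phi$,
\begin{equation}\label{eq:pot}
 \Phi(u')-\Phi(u)\ge(u'-u)\Big(1+\frac1{u'}\Big)\ge1+\lambda=\coth^2\!D .
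\end{equation}
If there is any update, then initially $u\ge1/(16e^2)$ by Lemma~\ref{lem:init}, so $\Phi>-5$. At all times $u\le1/\sinh^2\rho$, so $\Phi\le1/\sinh^2\rho+2\log\coth\rho$. This bounds the number of updates by $k-4$. The initialization and each iteration take $O(N)$ operations.

(b) We follow the block argument of~\cite{bousquet}. Call an index \emph{used} if it is selected in lines 1--3 or in an update. If only one label occurs, call the first index used. There are at most $k$ used indices. Deleting any set of unused indices, while keeping the order of the rest, changes no step of the run.

We may assume $N\ge2k$, as~\eqref{eq:pac} is trivial otherwise. Fix a partition of $[N]$ into $2k$ blocks, each of size at least $\lfloor N/(2k)\rfloor\ge N/(4k)$. For a union $I$ of $k$ blocks, let $h_I$ be the output on the subsample indexed by $I$. Some such $I$ contains all used indices. For that $I$ we have $h_I=h$, so $h_I$ is correct on all examples outside $I$.

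For a fixed $I$, there are at least $N/4$ examples outside $I$, and they are independent of $h_I$. A union bound gives
\[
 \Pr[\err(h)>\epsilon]\le\binom{2k}{k}e^{-\epsilon N/4}\le4^ke^{-\epsilon N/4}.
\]
Since $4\log4<6$, this proves~\eqref{eq:pac}. \done

The dependence on $\rho$ cannot be improved. For the underlying geometric statement we also obtain the sharp constant.

\begin{theorem}\label{thm:lower}
(a) Let $\epsilon\le1/8$, $\beta\le1/100$ and $n\ge m=\max(2,\lceil1/\sinh^2\rho\rceil)$. Under Assumption~\ref{asp} with $D=\infty$, the optimal number of samples for error $\epsilon$ with confidence $1-\beta$ in $\Bn$ is
\[
 \Theta\left(\frac{1+\rho^{-2}+\log(1/\beta)}{\epsilon}\right).
\]

(b) Any $N$ points in any CAT$(-1)$ space can be split into two parts whose convex hulls are at distance at most $(2+o(1))/\sqrt N$, where $o(1)$ depends only on $N$. The constant $2$ is best possible.
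\end{theorem}
\textbf{Proof.} (a) The upper bound is Theorem~\ref{thm:main}. For the lower bound, take the points $te_1,\dots,te_m$ in a Klein chart, with $t<1$. For any labeling $y$, apply~\eqref{eq:slab} with $v=y/\sqrt m$. The two classes lie in halfspaces at distance $2\tanh^{-1}(t/\sqrt m)$. If $m>2$, then $m<\coth^2\rho$, and $t=\sqrt m\tanh\rho$ makes this distance $2\rho$. If $m=2$, use instead two points at distance $2\rho$.

In both cases every labeling of $m$ points satisfies the assumption. Learning all labelings of $m\ge2$ points requires $\Omega((m+\log(1/\beta))/\epsilon)$ samples~\cite{ehkv}, and $m=\Theta(1+\rho^{-2})$.

(b) By slimness and connectedness, some point of $\seg{x_1x_2}$ is within distance $1$ of both $\seg{x_1x_3}$ and $\seg{x_2x_3}$. It is also within distance $1$ of $\seg{x_1x_4}$ or $\seg{x_2x_4}$. Hence the first four points split into two pairs whose segments contain points $p,q$ with $d(p,q)\le2$. We are done if the prototypes ever coincide. Otherwise $\Phi\ge\Phi(1/\sinh^21)>0$ initially.

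Assign each further point to the part of the \emph{farther} prototype, and update that prototype. By~\eqref{eq:pot} with $D=\infty$, we end with $\Phi(u)\ge N-4$. Thus $u\ge N-4-\log N$, while $d(p,q)\le2/\sqrt u$. The points in (a), with $m=N$ and $t\to1$, show that the constant is optimal. \done

Both statements fail in Euclidean space of unrestricted dimension, as large multiples of the basis vectors show. Nor can Theorem~\ref{thm:main} be explained by a fixed kernel with a uniform margin. On $m$ points spaced $2\rho$ apart along a geodesic, every threshold satisfies Assumption~\ref{asp}, and binary search forces $\lfloor\log_2m\rfloor$ online mistakes. By the Euclidean perceptron bound, no map into a Hilbert unit ball separates all these thresholds with a margin independent of $m$.

It is also useful to compare Assumption~\ref{asp} with the assumption of~\cite{chien}. Suppose that the data lie within distance $r$ of a point $o$ and that $H_w$ separates them with margin $\varepsilon$. A point of the positive hull has the form $P/\sqrt{-[P,P]}$, where $P$ is a convex combination of positive points, and $\sqrt{-[P,P]}\le-[P,o]\le\cosh r$. The same holds for the negative hull. By~\eqref{eq:dist}, Assumption~\ref{asp} holds with $\sinh\rho=\sinh\varepsilon/\cosh r$ and $D=2r$. Hence $k\le9+8\sinh^2r/\sinh^2\varepsilon$, and our bound is never worse than theirs by more than a constant factor. Section~\ref{sec:examples} shows that on hierarchies it is exponentially better.

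\subsection{Solving the hyperbolic SVM exactly}
We return to $\Bn$ and assume that both labels occur. By~\eqref{eq:dist}, maximizing the margin over \emph{all} hyperplanes amounts to the problem of~\cite{cho},
\begin{equation}\label{eq:hard}
 \min_{w\in W}\tfrac12[w,w],\quad W=\{w:y_i[w,x_i]\ge1\ \forall i\in[N]\}.
\end{equation}
The usual side constraint $[w,w]>0$ holds automatically on $W$, by Lemma~\ref{lem:sign}. A KKT point is a vector $w\in W$ of the form
\begin{equation}\label{eq:kkt}
 w=\sum_i\alpha_iy_ix_i,\quad\alpha_i\ge0,\quad\alpha_i(y_i[w,x_i]-1)=0 .
\end{equation}

\begin{theorem}\label{thm:hard}
Suppose that $W\neq\emptyset$.

(a) Problem~\eqref{eq:hard} has exactly one KKT point $w^\star$. It is the unique global minimizer.

(b) Move a positive point to the origin $(1,0)$ by an isometry, and write $w=(-b,v)$. For each negative point put $b_j(v)=-(1+\ip{v}{\bar x_j})/x_{j,0}$. Then
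\begin{equation}\label{eq:convex}
 \min_{(-b,v)\in W}\ \max_{j:\,y_j=-1}\big(\|v\|^2-b_j(v)^2\big)
\end{equation}
is a convex program, and its optimal $v$ gives $w^\star=(-\min_jb_j(v),v)$.

(c) If the coordinates are $L$-bit rationals, then $w^\star$ is rational and can be computed exactly in deterministic polynomial time. A randomized algorithm computes it in expected time $N\cdot\mathrm{poly}(n,L,\log N)$.
\end{theorem}
\textbf{Proof.} (a) By Lemma~\ref{lem:sign}, $[w,w]\ge c\|w\|^2$ on $W$, so a minimizer exists. It is a KKT point because the constraints are linear.

Conversely, let $w$ satisfy~\eqref{eq:kkt}. If all nonzero multipliers belonged to one class, then $[x_i,x_j]<0$ would give $[w,w]\le0$, which is impossible on $W$. So both classes contain active constraints. Let $w'\in W$ and $\xi=w'-w\neq0$. Every active index satisfies $y_i[\xi,x_i]\ge0$. This gives $[w,\xi]\ge0$ by~\eqref{eq:kkt}, and $[\xi,\xi]>0$ by Lemma~\ref{lem:sign}. Therefore
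\[
 [w',w']=[w,w]+2[w,\xi]+[\xi,\xi]>[w,w].
\]

(b) Each function in the maximum is strictly convex in $v$, since $\|\bar x_j\|<x_{j,0}$. The constraint at the origin reads $b\ge1$, and the negative constraints read $b\le b_j(v)$. On $W$ the objective in~\eqref{eq:convex} is therefore
\[
 \|v\|^2-\big(\min_jb_j(v)\big)^2\le\|v\|^2-b^2=[w,w].
\]
Raising $b$ to $\min_jb_j(v)$ preserves all constraints and turns this inequality into an equality.

(c) Let $A_i=\{w:y_i[w,x_i]=1\}$. Its elements are
\begin{equation}\label{eq:face}
 w=-y_ix_i+\xi,\quad\xi\in T_{x_i},\quad\text{with }[w,w]=[\xi,\xi]-1 .
\end{equation}
Thus minimizing over $W\cap A_i$ is a strictly convex quadratic program. Rational convex quadratic programs can be solved exactly, or found infeasible, in polynomial time~\cite{ktk}. Since $w^\star$ lies in some $A_i$, it is the best of these at most $N$ solutions.

For the faster algorithm, fix two examples with opposite labels. For $G\subseteq[N]$, let $w_G$ solve~\eqref{eq:hard} for these two examples and those in $G$. The optimal value is monotone in $G$. If $G\subseteq G'$ have the same value, then $w_G=w_{G'}$ by uniqueness, so the same additional constraints increase their values. The problem is therefore of LP type. By Carath\'eodory's theorem for cones, $w_G$ has a representation~\eqref{eq:kkt} with at most $n+1$ nonzero terms. By (a), these constraints already determine $w_G$. Hence the combinatorial dimension is at most $\nu=n+1$.

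Clarkson's reweighting algorithm solves such a problem in an expected $O(\nu\log N)$ rounds. Each round consists of $N$ violation tests and one subproblem with at most $6\nu^2$ constraints~\cite{clarkson,gartner}. We solve the subproblems by the deterministic method. \done

Equation~\eqref{eq:face} shows that the tangent space approach of~\cite{chien} can be made exact. The reference point should be a \emph{support vector}, rather than a point of the hyperplane. The constraints then become
\[
 y_j[\xi,x_j]\ge1-y_iy_j\cosh d(x_i,x_j),
\]
which describes a Euclidean SVM in $T_{x_i}$ with a separate target margin for each point.

The same idea handles nonseparable data. For $C>0$, consider
\begin{equation}\label{eq:soft}
 \min_{[w,w]>0}F(w)=\tfrac12[w,w]+C\sum_{i=1}^N(1-y_i[w,x_i])_+ .
\end{equation}
Up to a rescaling of $C$, the relaxations of~\cite{yang} address this objective on the closed set $\{[w,w]\ge0\}$. By Lemma~\ref{lem:sign}, a vector with $[w,w]=0$ assigns the same label to every point of $\Bn$. We call such vectors \emph{trivial}.

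\begin{theorem}\label{thm:soft}
For each $i$, the function $F$ has a unique minimizer $w^{(i)}$ on $A_i$. It is computable by a convex quadratic program, exactly and in polynomial time for rational input.

(a) Every local minimizer of~\eqref{eq:soft} is one of $w^{(1)},\dots,w^{(N)}$.

(b) The minimum of $F$ on $\{[w,w]\ge0\}$ is attained. If it is attained only at trivial vectors, then~\eqref{eq:soft} has no minimizer. Otherwise the best $w^{(i)}$ with $[w^{(i)},w^{(i)}]>0$ is a global minimizer. The second case occurs whenever some hyperplane has $F(w)<C\min(N_+,N_-)$, where $N_\pm$ are the class sizes.
\end{theorem}
\textbf{Proof.} By~\eqref{eq:face}, $F$ is strongly convex on $A_i$. Slack variables turn its minimization into a convex quadratic program.

(a) If $w$ lies in no $A_i$, the loss term is affine near $w$. Then $F$ has second derivative $-1$ in the coordinate $w_0$, and $w$ is not a local minimizer. So a local minimizer lies in some $A_i$. Since $\{[w,w]>0\}$ is open, it is a local minimizer of the convex function $F|_{A_i}$, and it equals $w^{(i)}$.

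(b) Suppose that $F$ is bounded along an unbounded sequence in $\{[w,w]\ge0\}$. Both terms of $F$ are nonnegative there, so both are bounded. Along a subsequence $\|w\|\to\infty$ and $w/\|w\|\to\xi$, where $[\xi,\xi]=0$ and $y_i[\xi,x_i]\ge0$ for all $i$. This contradicts Lemma~\ref{lem:sign}. Hence the sublevel sets are compact and the minimum is attained. By continuity it equals the infimum in~\eqref{eq:soft}, and the alternative follows from (a). Finally, a trivial vector has loss at least $1$ on every point of one class. \done

The soft-margin problem of~\cite{cho} replaces the hinge by
\[
 \ell(t)=\big(\sinh^{-1}1-\sinh^{-1}t\big)_+ ,
\]
and~\cite{yang} obtains~\eqref{eq:soft} as its first-order approximation. The next theorem, proved in the Appendix, shows that this change decides whether the problem is tractable.

\begin{theorem}\label{thm:np}
Given rational points in $\Bn$ with labels, and a rational $C>0$, it is NP-hard to approximate the infimum of $\frac12[w,w]+C\sum_i\ell(y_i[w,x_i])$ over $[w,w]>0$ within any constant factor. Here $n$ is part of the input.
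\end{theorem}

\subsection{Learning a reference point}
We now extend radius-free learning to arbitrary distributions on $\Bn\times\{\pm1\}$. The benchmark is the best Euclidean linear classifier in the Klein chart of the best reference point:
\[
 \mathrm{OPT}_\Lambda=\inf_{p\in\Ln}\ \inf_{\substack{w\in T_p\\ [w,w]\le\Lambda^2}}\mathbb{E}\big(1-y[w,\kappa_p(x)]\big)_+ .
\]
For instance, $\mathrm{OPT}_\Lambda=0$ with $\Lambda=\coth\rho$ when the classes lie in the halfspaces~\eqref{eq:slab} with $t'=-t=\rho$.

For $o\in\Ln$ and any $w\in\mathbb{R}^{1+n}$, put
\[
 g_{w,o}(x)=\frac{[w,x]}{\cosh d(o,x)}=[w,\kappa_o(x)]+[w,o].
\]
These are exactly the affine functions of $\kappa_o(x)$. The linear part has norm $|w|_o=([w,w]+[w,o]^2)^{1/2}$.

Form a set $O$ of candidate reference points by subdividing each segment $\seg{x_1x_j}$ into pieces of length at most $1/5$. If the sample has diameter $D_N$, then $N(5D_N+2)$ points suffice. For rational data, $D_N$ is at most linear in the input length. Our algorithm minimizes the average hinge loss of $g_{w,o}$ subject to $|w|_o\le8\Lambda$, to accuracy $N^{-1/2}$, for each $o\in O$. Each of these problems is a Euclidean soft-margin SVM on points of the unit ball. It returns the function $\hat g$ with the smallest loss.

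\begin{theorem}\label{thm:noise}
For every distribution on $\Bn\times\{\pm1\}$, every $\Lambda>0$ and $N\ge2$, with probability at least $1-\beta$,
\[
 \Pr[y\hat g(x)\le0]\le30\,\mathrm{OPT}_\Lambda+c\,(1+\Lambda)\sqrt{\frac{\log(N/\beta)}{N}},
\]
where $c$ is an absolute constant.
\end{theorem}

The geometric part of the proof is the following lemma. The statistical part, which relies on Theorem~\ref{thm:main}(a), is in the Appendix.

\begin{lemma}\label{lem:transfer}
For every $p\in\Ln$ and $w\in T_p$ there are $o\in O$ and a positive multiple $w'$ of $w$ such that $|w'|_o\le8|w|_p$ and, for all $i\in[N]$,
\[
 g_{w',o}(x_i)=\mu_i\,g_{w,p}(x_i)\quad\text{with }1\le\mu_i\le15 .
\]
\end{lemma}
\textbf{Proof.} Assume $w\ne0$. Let $m$ be the point nearest to $p$ in the convex hull of the sample, and let $A=\cosh d(p,m)$. The angle at $m$ between $p$ and $x_i$ is at least $\pi/2$ whenever it is defined. By the law of cosines,
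\[
 A\le\frac{\cosh d(p,x_i)}{\cosh d(m,x_i)}\le2A .
\]
The origin of $T_m$ is a convex combination of the vectors $\kappa_m(x_j)$, so $[\kappa_m(x_1),\kappa_m(x_j)]\le0$ for some $j$. The midpoint of these two vectors has length at most $1/\sqrt2$. Hence $d(m,\seg{x_1x_j})\le\tanh^{-1}(1/\sqrt2)<0.9$, and some $o\in O$ has $d(o,m)\le1$.

Replacing $m$ by $o$ changes each $\cosh d(m,\cdot)$ by a factor between $1/e$ and $e$. For $w'=(e/A)w$ we therefore get $1\le\mu_i\le2e^2<15$. Since $p\in H_w$, equation~\eqref{eq:dist} gives
\[
 |w|_o=|w|_p\cosh d(o,H_w)\le|w|_p\cosh d(o,p)\le eA|w|_p .
\]
Thus $|w'|_o\le e^2|w|_p\le8|w|_p$. \done

\section{Examples}\label{sec:examples}

\subsection{Embedded hierarchies}
Constructions such as that of~\cite{sarkar} embed a tree using long edges that meet at angles bounded away from zero. For these embeddings, membership in a subtree satisfies Assumption~\ref{asp} with a constant $\rho$.

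\begin{proposition}\label{prop:tree}
Let a tree be drawn in $\Bn$ with geodesic edges of length at least $l$, with adjacent edges meeting at angles at least $\theta>0$. Suppose that $l>2a$, where $a=\tanh^{-1}\cos(\theta/2)$. Then the two vertex classes obtained by deleting any edge satisfy Assumption~\ref{asp} with $\rho=l/2-a$.
\end{proposition}
\textbf{Proof.} For an edge $uv$, let $e_{uv}\in T_u$ be the unit vector toward $v$. Let $S_{uv}=\{x:[e_{uv},\kappa_u(x)]>\tanh a\}$, and let $K_{uv}$ be the complementary halfspace, which contains $u$. By~\eqref{eq:slab}, $K_{vu}\subseteq S_{uv}$ and $d(K_{uv},K_{vu})\ge l-2a$.

Seen from $u$, every point of $S_{uv}$ makes an angle less than $\theta/2$ with $e_{uv}$. So the sets $S_{uv}$ at a common vertex $u$ are disjoint. For a neighbor $z\ne u$ of $v$, it follows that $K_{zv}\subseteq S_{vz}\subseteq K_{vu}$. By induction, $K_{vu}$ contains every vertex on the side of $v$. Symmetrically, $K_{uv}$ contains the others. \done

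If $l\ge2a+2$, then $k\le10$. Algorithm~\ref{alg} then learns any subtree with at most six updates and error at most $(60+4\log(1/\beta))/N$. This holds for every depth, and the learner does not know the tree. For fixed edge lengths, the bound $\sinh^2r/\sinh^2\varepsilon$ is exponential in the depth.

\subsection{The maximum margin can fail to generalize}
One might hope that the exact solution of~\eqref{eq:hard} also satisfies~\eqref{eq:pac}. Theorem~\ref{thm:hard}(a) lets us show that it does not.

\begin{proposition}\label{prop:fail}
For every $\rho>0$ and $N$, there is a distribution on $\mathbb{B}^{2N+1}\times\{\pm1\}$ satisfying Assumption~\ref{asp} such that the maximum-margin hyperplane of $N$ samples has error at least $1/4$ with probability at least $1-2(3/4)^N$.
\end{proposition}
\textbf{Proof.} Let $t=2\rho+1$ and let $s$ be large. Give mass $1/4$ and label $\pm1$ to each of $a_\pm=(\cosh t,\pm\sinh t,0)$. Give mass $1/(4N)$ and label $+1$ to each of
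\[
 z_j=\big(\sqrt{\cosh^2t+s^2},\,-\sinh t,\,se_j\big),\quad j\in[2N].
\]
In the Klein chart at the origin, the first coordinate of $a_-$ is $-\tanh t$. That of every positive point is at least $-\tanh1$ for large $s$. By~\eqref{eq:slab}, the assumption holds.

With the stated probability, the sample consists of $a_+$, $a_-$ and the $z_j$ with $j$ in some set $J$, where $|J|\le N$. Put
\[
 w=\Big(0,\ \frac1{\sinh t},\ \frac2s\sum_{j\in J}e_j\Big).
\]
All sample constraints are active at $w$. The vector $w-2s^{-2}\sum_{j\in J}z_j$ lies in the span of $a_+$ and $a_-$. As $s\to\infty$ it tends to $(a_+-a_-)/(2\sinh^2t)$, uniformly in $J$. So~\eqref{eq:kkt} holds for large $s$, and $w=w^\star$. But $[w,z_j]=-1$ for each of the at least $N$ indices $j\notin J$. \done

\section{Conclusion}
The hard-margin hyperbolic SVM can be solved exactly in polynomial time, and so can the hinge-loss SVM whenever it has a minimizer. With the loss of~\cite{cho}, even approximation is NP-hard. Statistically, the distance between the convex hulls of the classes is a stronger notion of separation than the margin. Under this notion, negative curvature removes both the dimension and the radius from the sample complexity, and a linear-time algorithm is optimal. Our results are theoretical, and we have not studied the algorithms in floating-point arithmetic. We leave open whether the factor $30$ in Theorem~\ref{thm:noise} can be reduced to $1$, and how the bounds extend to products of hyperbolic spaces.

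\begin{thebibliography}{99}
\bibitem{sarkar} R. Sarkar, ``Low distortion Delaunay embedding of trees in hyperbolic plane,'' in \emph{Graph Drawing}, 2011.
\bibitem{nickel} M. Nickel and D. Kiela, ``Poincar\'e embeddings for learning hierarchical representations,'' in \emph{NeurIPS}, 2017.
\bibitem{ganea} O. Ganea, G. B\'ecigneul, and T. Hofmann, ``Hyperbolic neural networks,'' in \emph{NeurIPS}, 2018.
\bibitem{cortes} C. Cortes and V. Vapnik, ``Support-vector networks,'' \emph{Machine Learning}, vol. 20, 1995.
\bibitem{cho} H. Cho, B. DeMeo, J. Peng, and B. Berger, ``Large-margin classification in hyperbolic space,'' in \emph{AISTATS}, 2019.
\bibitem{chien} E. Chien, C. Pan, P. Tabaghi, and O. Milenkovic, ``Highly scalable and provably accurate classification in Poincar\'e balls,'' in \emph{ICDM}, 2021; arXiv:2109.03781.
\bibitem{bennett} K. Bennett and E. Bredensteiner, ``Duality and geometry in SVM classifiers,'' in \emph{ICML}, 2000.
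\bibitem{weber} M. Weber, M. Zaheer, A. S. Rawat, A. Menon, and S. Kumar, ``Robust large-margin learning in hyperbolic space,'' in \emph{NeurIPS}, 2020.
\bibitem{pan} C. Pan, E. Chien, P. Tabaghi, J. Peng, and O. Milenkovic, ``Provably accurate and scalable linear classifiers in hyperbolic spaces,'' arXiv:2203.03730.
\bibitem{mishne} G. Mishne, Z. Wan, Y. Wang, and S. Yang, ``The numerical stability of hyperbolic representation learning,'' in \emph{ICML}, 2023.
\bibitem{fan} X. Fan, C.-H. Yang, and B. C. Vemuri, ``Horospherical decision boundaries for large margin classification in hyperbolic space,'' in \emph{NeurIPS}, 2023.
\bibitem{yang} S. Yang, P. Liu, and C. Pehlevan, ``Convex relaxation for solving large-margin classifiers in hyperbolic space,'' \emph{TMLR}, 2025; arXiv:2405.17198.
\bibitem{pardalos} P. Pardalos and S. Vavasis, ``Quadratic programming with one negative eigenvalue is NP-hard,'' \emph{J. Global Optim.}, vol. 1, 1991.
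\bibitem{acharya1} A. Acharya, A. H. Gezalyan, J. Vanecek, D. M. Mount, and S. Arya, ``Support vector machines in the Hilbert geometry,'' in \emph{WADS}, 2025.
\bibitem{acharya2} A. Acharya, A. H. Gezalyan, and D. M. Mount, ``Classifiers in high dimensional Hilbert metrics,'' in \emph{SWAT}, 2026; arXiv:2601.13410.
\bibitem{hager} W. Hager, P. Pardalos, I. Roussos, and H. Sahinoglou, ``Active constraints, indefinite quadratic test problems, and complexity,'' \emph{J. Optim. Theory Appl.}, vol. 68, 1991.
\bibitem{suzuki} A. Suzuki et al., ``Generalization error bound for hyperbolic ordinal embedding,'' in \emph{ICML}, 2021.
\bibitem{rawal} D. Rawal and S. Vishwanath, ``Minimax rates for hyperbolic hierarchical learning,'' arXiv:2601.20047.
\bibitem{ashlagi} Y. Ashlagi, R. Livni, S. Moran, and T. Waknine, ``Margin in abstract spaces,'' arXiv:2603.07221.
\bibitem{gilbert} E. G. Gilbert, ``An iterative procedure for computing the minimum of a quadratic form on a convex set,'' \emph{SIAM J. Control}, vol. 4, 1966.
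\bibitem{franc} V. Franc and V. Hlav\'a\v{c}, ``An iterative algorithm learning the maximal margin classifier,'' \emph{Pattern Recognition}, vol. 36, 2003.
\bibitem{bousquet} O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy, ``Proper learning, Helly number, and an optimal SVM bound,'' in \emph{COLT}, 2020.
\bibitem{hanneke} S. Hanneke and A. Kontorovich, ``Stable sample compression schemes: New applications and an optimal SVM margin bound,'' in \emph{ALT}, 2021.
\bibitem{adiprasito} K. Adiprasito, I. B\'ar\'any, N. H. Mustafa, and T. Terpai, ``Theorems of Carath\'eodory, Helly, and Tverberg without dimension,'' \emph{Discrete Comput. Geom.}, vol. 64, 2020.
\bibitem{baraban} P. Barabanshchikova, G. Ivanov, and A. Polyanskii, ``Tight colorful no-dimensional Tverberg theorem,'' arXiv:2408.05814.
\bibitem{ratcliffe} J. Ratcliffe, \emph{Foundations of Hyperbolic Manifolds}. Springer, 2006.
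\bibitem{bridson} M. Bridson and A. Haefliger, \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.
\bibitem{ehkv} A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant, ``A general lower bound on the number of examples needed for learning,'' \emph{Inform. Comput.}, vol. 82, 1989.
\bibitem{ktk} M. Kozlov, S. Tarasov, and L. Khachiyan, ``The polynomial solvability of convex quadratic programming,'' \emph{USSR Comput. Math. Math. Phys.}, vol. 20, 1980.
\bibitem{clarkson} K. Clarkson, ``Las Vegas algorithms for linear and integer programming when the dimension is small,'' \emph{J. ACM}, vol. 42, 1995.
\bibitem{gartner} B. G\"artner and E. Welzl, ``Linear programming: Randomization and abstract frameworks,'' in \emph{STACS}, 1996.
\bibitem{hoffgen} K.-U. H\"offgen, H.-U. Simon, and K. Van Horn, ``Robust trainability of single neurons,'' \emph{J. Comput. Syst. Sci.}, vol. 50, 1995.
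\bibitem{dgkr} I. Dinur, V. Guruswami, S. Khot, and O. Regev, ``A new multilayered PCP and the hardness of hypergraph vertex cover,'' \emph{SIAM J. Comput.}, vol. 34, 2005.
\bibitem{bartlett} P. Bartlett, ``The sample complexity of pattern classification with neural networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.
\end{thebibliography}

\newpage
\onecolumn
\appendix

\section*{Proof of Lemma~\ref{lem:init}}
Let $Z_+$ and $Z_-$ be the unions of segments in lines 2 and 3. Put
\[
 r=d(q^\circ,p)=d(q^\circ,Z_+),\qquad \delta=d(p,q)=d(p,Z_-),\qquad a=d(q,q^\circ).
\]
The point $q$ is the point of $\seg{qq^\circ}\subseteq Z_-$ nearest to $p$. If $a>0$, the comparison triangle of $p,q,q^\circ$ must therefore have an angle of at least $\pi/2$ at $q$. Otherwise the CAT$(-1)$ inequality would give a nearer point. Hence $e^r\ge\cosh r\ge\cosh\delta\cosh a\ge e^{\delta+a}/4$, which also holds for $a=0$. That is,
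\begin{equation}\label{eq:pyth}
 r\ge\delta+a-\log4 .
\end{equation}
Let $z$ be a data point that satisfies the condition of the loop.

Suppose first that $z$ is negative. By Lemma~\ref{lem:step}, some $t\in\seg{qz}$ has $d(t,p)\le\delta/2+\log2$. By slimness, $t$ is within distance $1$ of $\seg{q^\circ q}\cup\seg{q^\circ z}\subseteq Z_-$. Therefore $\delta\le\delta/2+\log2+1$.

Suppose now that $z$ is positive. Then some $t\in\seg{pz}$ has $d(t,q)\le\delta/2+\log2$, and $t$ is within distance $1$ of $\seg{p^\circ p}\cup\seg{p^\circ z}\subseteq Z_+$. Therefore $r\le a+\delta/2+\log2+1$. Together with~\eqref{eq:pyth}, this gives $\delta/2\le1+\log8$. \done

\section*{Proof of Theorem~\ref{thm:np}}
We adapt the classical covering reduction for minimizing the errors of a halfspace~\cite{hoffgen}. For every fixed $r\ge3$ and $\eta>0$, it is NP-hard to approximate the minimum size of a vertex cover of an $r$-uniform hypergraph within a factor $r-1-\eta$~\cite{dgkr}. Take such a hypergraph on $[n]$, with minimum cover size $\tau\ge1$.

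In $\Bn$, take as negative points $n$ copies of the origin and the points $e_j/2$, $j\in[n]$. Take as positive points $\mathbf 1_E/(4r)$, one for each edge $E$. Under~\eqref{eq:iso} these become
\[
 o=(1,0),\qquad x_j=\tfrac13(5,\,4e_j),\qquad x_E=\frac{(16r+1,\;8\cdot\mathbf 1_E)}{16r-1},
\]
and they satisfy
\begin{equation}\label{eq:edge}
 (16r-1)\,x_E=(6r+1)\,o+6\sum_{j\in E}x_j .
\end{equation}
Let $C=8r^2$, and let $V$ be the infimum in the theorem.

For a minimum cover $S$, put $w=(1,4r\mathbf 1_S)$. Then $0<[w,w]\le16r^2\tau$. We have $[w,o]=-1$, $[w,x_j]=-5/3$ for $j\notin S$, and $[w,x_E]\ge1$ for every edge. Only the points $x_j$ with $j\in S$ incur a loss, and for them $[w,x_j]\le6r$. Hence
\[
 V\le C\tau\big(1+\sinh^{-1}1+\sinh^{-1}(6r)\big).
\]

Conversely, fix any $w$ with $[w,w]>0$, and call an example wrong if $y[w,x]\le0$. If $o$ is wrong, there are at least $n\ge\tau$ wrong examples. Otherwise~\eqref{eq:edge} shows that for each edge $E$, either $x_E$ or some $x_j$ with $j\in E$ is wrong. The wrong vertices, together with one vertex from each wrong edge, then form a cover. In both cases at least $\tau$ examples are wrong, so $V\ge C\tau\sinh^{-1}1$.

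Thus approximating $V$ within a factor $A$ approximates $\tau$ within a factor $O(A\log r)$. For any constant $A$, this is less than $r-2$ once the constant $r$ is large enough. \done

\section*{Proof of Theorem~\ref{thm:noise}}
Let $\mathcal G=\{g_{w,o}:o\in\Ln,\ |w|_o\le8\Lambda\}$, where $o$ ranges over the whole space. Every $g\in\mathcal G$ is affine in a Klein chart, so it is $8\Lambda$-Lipschitz and its sublevel and superlevel sets are convex. In particular, $\{g\ge1/2\}$ and $\{g\le0\}$ are convex sets at distance at least $1/(16\Lambda)$. Let $k=O(1+\Lambda^2)$ be given by~\eqref{eq:k} with $\rho=1/(32\Lambda)$ and $D=\infty$.

\textbf{Step 1: a small family of error patterns.} Fix any $2N$ labeled examples. We claim that there is a family $\mathcal E$ of at most $(4N+1)^{2k}$ subsets of $[2N]$ such that every $g\in\mathcal G$ has some $E\in\mathcal E$ with
\begin{equation}\label{eq:sandwich}
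 \{i:y_ig(x_i)\le0\}\subseteq E\subseteq\{i:y_ig(x_i)<1/2\}.
\end{equation}
Relabel the points with $g\ge1/2$ as positive and those with $g\le0$ as negative, discard the rest, and run Algorithm~\ref{alg}. If no point remains, take a fixed constant classifier. By Theorem~\ref{thm:main}(a), the output $h_+$ agrees with the new labels. It is determined by an ordered list of at most $k$ indices together with their new labels, so there are at most $(4N+1)^k$ possibilities for $h_+$. Define $h_-$ in the same way from $-g$. Then $E=\{i:h_{y_i}(x_i)=-1\}$ satisfies~\eqref{eq:sandwich}, which proves the claim.

\textbf{Step 2: uniform convergence.} We use symmetrization with a margin, as in~\cite{bartlett}. Let
\[
 \Delta=\sup_{g\in\mathcal G}\Big(\Pr[yg(x)\le0]-\frac1N\sum_{i=1}^N\mathbf 1\{y_ig(x_i)<1/2\}\Big).
\]
Draw a second sample, indexed by $N+1,\dots,2N$. By Jensen's inequality, replacing the probability by the frequency in this sample can only increase the expected supremum. Exchanging examples $i$ and $N+i$ according to independent uniform signs $\sigma_i$ does not change the distribution. Condition on the $2N$ examples before the exchange, and apply~\eqref{eq:sandwich}. The maximal inequality for Rademacher sums gives
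\[
 \mathbb E\Delta\le\mathbb E\max_{E\in\mathcal E}\frac1N\sum_{i=1}^N\sigma_i\big(\mathbf 1_E(N+i)-\mathbf 1_E(i)\big)\le\sqrt{\frac{4k\log(4N+1)}{N}} .
\]
Changing one example changes $\Delta$ by at most $1/N$. By McDiarmid's inequality, $\Delta\le\mathbb E\Delta+\sqrt{\log(2/\beta)/(2N)}$ with probability at least $1-\beta/2$.

\textbf{Step 3: comparison with the benchmark.} Let $\hat L$ denote the average hinge loss on the sample. Fix $p$ and $w\in T_p$ with $|w|_p\le\Lambda$ whose expected hinge loss is at most $\mathrm{OPT}_\Lambda+N^{-1/2}$. Their loss takes values in $[0,1+\Lambda]$. By Hoeffding's inequality, with probability at least $1-\beta/2$,
\[
 \hat L(g_{w,p})\le\mathrm{OPT}_\Lambda+N^{-1/2}+(1+\Lambda)\sqrt{\frac{\log(2/\beta)}{2N}} .
\]
For $\mu\ge1$ we have $(1-\mu t)_+\le\mu(1-t)_+$. Lemma~\ref{lem:transfer} therefore gives $\hat L(\hat g)\le15\hat L(g_{w,p})+N^{-1/2}$. Finally, $\hat g\in\mathcal G$ and $\mathbf 1\{t<1/2\}\le2(1-t)_+$, so
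\[
 \Pr[y\hat g(x)\le0]\le2\hat L(\hat g)+\Delta\le30\hat L(g_{w,p})+2N^{-1/2}+\Delta .
\]
Substituting the bounds on $\hat L(g_{w,p})$ and $\Delta$ proves the theorem. \done

\end{document}
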